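\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bw}{\mathbf{w}}

\begin{document}

\title{Supporting Bishop--Phelps Cones and the Radon--Nikod\'ym Property in Real Banach Spaces}
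\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
Every closed, convex, well-based cone $K$ in a real Banach space lies in a Bishop--Phelps cone. We ask whether this cone can be chosen to touch $K$ along a ray, that is, whether the augmented dual cone of $K$ contains a pair $(x^*,\alpha)$ with $\alpha>0$ that is not strictly positive on $K$. We prove that this is possible for all $K$ if and only if the space has the Radon--Nikod\'ym property. The norm is arbitrary and is never changed. In a separable space without this property, the counterexample can be taken solid. It is generated by a closed, convex subset of the open unit ball, each slice of which comes arbitrarily close to the unit sphere. Consequently, in every space without the Radon--Nikod\'ym property, Stegall's variational principle fails for the given norm itself. The main tool is an almost everywhere version of a construction of James and Simons.
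\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46B22; 46B20; 46B40; 90C48
\end{flushleft}

\section{Introduction}

In the nonlinear separation theory initiated by Kasimbeyli \cite{Kas}, the half-spaces of convex analysis are replaced by the Bishop--Phelps cones
$$
C(y^*)=\{x\in E\mid y^*(x)\geq\|x\|\},\qquad y^*\in E^*,
$$
of a real normed space $E$. The dual cone of a cone $K\subseteq E$ is accordingly replaced by the augmented dual cone. Write $B_K=\{x\in K\mid \|x\|=1\}$ for the norm-base of $K$ and $\cl_w$ for the weak closure. The augmented dual cone and its two strict versions are
\begin{align*}
K^{a+}&=\{(x^*,\alpha)\in E^*\times\R_+\mid x^*\geq\alpha \text{ on } B_K\},\\
K^{a\#}&=\{(x^*,\alpha)\in E^*\times\R_+\mid x^*>\alpha \text{ on } B_K\},\\
K^{aw\#}&=\{(x^*,\alpha)\in E^*\times\R_+\mid x^*>\alpha \text{ on } \cl_w B_K\}.
\end{align*}
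The last set was introduced by G\"unther, Khazayel and Tammer \cite{GKT} for their strict cone separation theorems. Let $\PP=(0,\infty)$, and let a subscript $\PP$ denote intersection with $E^*\times\PP$. With $\cor$ for the algebraic interior, one has
\begin{equation}\label{eq:chain}
\cor K^{a+}\ \subseteq\ K^{aw\#}_\PP\ \subseteq\ K^{a\#}_\PP\ \subseteq\ K^{a+}_\PP
\end{equation}
(see \cite[Th.~3.2]{GKT} and Garc\'ia-Casta\~no et al.\ \cite[Prop.~2.4]{GGMT}). By \cite[Th.~3.2]{GKT}, suitable weak compactness assumptions make the two middle sets equal to the \emph{smallest} set in \eqref{eq:chain}. We ask when they can be equal to the \emph{largest} one.

A pair $(x^*,\alpha)\in K^{a+}_\PP\setminus K^{a\#}_\PP$ gives a Bishop--Phelps cone $C(\alpha^{-1}x^*)\supseteq K$ whose defining inequality is an equality on some ray of $K$. If there is such a pair, we say that $K$ \emph{has a supporting Bishop--Phelps cone}. The linear counterpart always exists: by the Bishop--Phelps theorem \cite{BP}, a nontrivial, closed, convex cone in a Banach space of dimension at least two is supported along some ray by a half-space. So the question is the following.

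\begin{quote}
\emph{In which Banach spaces does every closed, convex, well-based cone have a supporting Bishop--Phelps cone?}
\end{quote}

\begin{example}\label{ex:c0}
In $c_0$, with coordinates $x_0,x_1,\dots$, consider the closed, convex, well-based cone
$$
K=\{x\mid |x_i|\leq(2-1/i)\,x_0\text{ for all }i\geq1\}.
$$
Let $x\in K\setminus\{0\}$. Then $\|x\|<2x_0$. Replacing the $i$-th coordinate of $x$ by $(2-1/i)x_0$ gives points of $K$ that converge weakly to $x$ and whose norms tend to $2x_0$. Hence every $(x^*,\alpha)\in K^{a+}_\PP$ satisfies $x^*(x)\geq2\alpha x_0>\alpha\|x\|$, and $K$ has no supporting Bishop--Phelps cone. However, a diagonal automorphism of $c_0$ maps $K$ onto $\{x\mid x_0=\|x\|\}$, which is supported along all of its rays.
\end{example}

Thus, for a single cone, the answer depends on the norm. Our main result (Theorem~\ref{th:main}) shows that for the space it does not: \emph{the spaces in question are exactly those with the Radon--Nikod\'ym property (RNP).}

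That the RNP is sufficient follows from the work of Phelps \cite{Phe}, Bourgain \cite{Bou77} and Stegall \cite{Ste}. The new part is the necessity. The related converse results known to us either give up convexity or choose a convenient norm. In a space without the RNP, Huff and Morris \cite{HM} find a closed, bounded set on which no nonzero functional attains its supremum, but such a set cannot be convex. An argument of Lindenstrauss \cite{Lin} settles our question for locally uniformly rotund norms, since a point of largest norm in a convex set is then strongly exposed. The characterizations of the RNP through norm attaining and quasi norm attaining operators by Huff \cite{Huf} and by Choi, Choi, Jung and Mart\'in \cite[Cor.~3.8]{CCJM} involve all equivalent norms. For a prescribed norm, the closest result we know is due to Mart\'in and Rao \cite[Cor.~8]{MR}: the open unit ball of an infinite-dimensional Banach space contains a closed, convex set on which the norm has supremum one. We need this supremum to be one on \emph{every slice} of the set, and we show that this can be achieved precisely when the RNP fails.

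Section~\ref{sec:pre} fixes notation and states the results that we quote. Section~\ref{sec:simons} proves the key inequality (Proposition~\ref{prop:key}), and Section~\ref{sec:set} uses it to construct the convex set just described (Theorem~\ref{th:set}). Section~\ref{sec:main} contains the main theorem and its consequences for separation, scalarization and Stegall's principle. There we also determine when the lower inclusions in \eqref{eq:chain} are equalities. Section~\ref{sec:conc} closes with two open questions.

\section{Notations and Preliminaries}\label{sec:pre}

\subsection{Cones and Augmented Dual Cones}

Throughout, $E\neq\{0\}$ is a real Banach space with closed unit ball $\BB$, and operators are linear and bounded. A \emph{slice} of $D\subseteq E$ is a nonempty set of the form $\{x\in D\mid x^*(x)>\beta\}$ with $x^*\in E^*$ and $\beta\in\R$.

A set $K$ with $0\in K=\R_+\cdot K$ is a \emph{cone}. It is \emph{nontrivial} if $\{0\}\neq K\neq E$, and \emph{solid} if $\inte K\neq\emptyset$. It is \emph{well-based} if $K=\R_+\cdot D$ for a nonempty, bounded, convex set $D$ with $0\notin\cl D$. Recall that $\R_+\cdot D$ is closed whenever $D$ is closed and bounded with $0\notin D$.

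For a nontrivial cone $K$, put
$$
K^+=\{x^*\in E^*\mid x^*\geq0\text{ on }K\},\qquad S_K=\conv B_K,\qquad \alpha_K(x^*)=\inf_{x\in B_K}x^*(x).
$$
The infimum is unchanged if $B_K$ is replaced by $\cl_wB_K$ or $\cl S_K$. For $r>0$, we have $\alpha_K(x^*)\geq r$ if and only if $K^+$ contains the closed ball of radius $r$ about $x^*$. Hence $\inte K^+=\{x^*\mid\alpha_K(x^*)>0\}$. This set is nonempty if and only if $0\notin\cl S_K$, which for convex $K$ means that $K$ is well-based. By \cite[Th.~3.2]{GKT} and by definition, respectively,
\begin{equation}\label{eq:core}
\cor K^{a+}=\{(x^*,\alpha)\mid0<\alpha<\alpha_K(x^*)\},\qquad
K^{a+}_\PP=\{(x^*,\alpha)\mid0<\alpha\leq\alpha_K(x^*)\}.
\end{equation}
So the sets in \eqref{eq:chain} can differ only in the pairs $(x^*,\alpha_K(x^*))$ with $x^*\in\inte K^+$. Such a pair lies outside $K^{a\#}$ (respectively, $K^{aw\#}$) exactly when $x^*$ attains its infimum on $B_K$ (respectively, on $\cl_wB_K$).

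\subsection{Classical Theorems on the RNP and on Weak Compactness}

An operator $T:L_1[0,1]\to E$ is \emph{representable} if $Tw=\int w\,\xi$ for some bounded, strongly measurable $\xi:[0,1]\to E$. The space $E$ has the RNP if and only if all such operators are representable (see \cite[Ch.~III and V]{DU}). We will use three published results.

\begin{proposition}[Phelps, Bourgain, Stegall \cite{Phe,Bou77,Ste}]\label{prop:stegall}
Let $E$ have the RNP, let $D\subseteq E$ be nonempty, closed, bounded and convex, and let $g:D\to\R$ be continuous and bounded above. Then, for all $x^*$ in a dense $G_\delta$ subset of $E^*$, every maximizing sequence of $g+x^*$ on $D$ converges.
\end{proposition}

\begin{proposition}[Bourgain \cite{Bou80}]\label{prop:fdd}
If $E$ fails the RNP, then so does some closed subspace of $E$ that has a finite-dimensional Schauder decomposition.
\end{proposition}

\begin{proposition}[James' theorem for functions; see Moors \cite{Moo}]\label{prop:james}
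Let $g:E\to\R\cup\{+\infty\}$ be a proper function such that $g-x^*$ attains its minimum for every $x^*\in E^*$. Then all sublevel sets of $g$ are relatively weakly compact.
\end{proposition}

\subsection{The Variation Density of an Operator}\label{sec:nu}

Assume that $E$ is separable, and fix functionals $y_i^*$ of norm at most one with $\|x\|=\sup_{i\geq1}y_i^*(x)$ for all $x\in E$. Let $(\Omega,\mu)$ be a probability space. Relations between functions on $\Omega$ are understood almost everywhere. For an operator $U:L_1(\mu)\to E$, define
$$
\nu(U)=\sup_{i\geq1}U^*y_i^*\in L_\infty(\mu).
$$
Then
\begin{equation}\label{eq:nu}
\|Uw\|\leq\int\nu(U)\,w\,d\mu\qquad\text{for all }0\leq w\in L_1(\mu).
\end{equation}
Moreover, $\nu(U)$ is the least function with this property, since any such function dominates each $U^*y_i^*$. It follows that
$$
0\leq\nu(U)\leq\|U\|,\qquad\nu(U+V)\leq\nu(U)+\nu(V),\qquad\nu(tU)=|t|\,\nu(U),
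$$
and so $|\nu(U)-\nu(V)|\leq\|U-V\|$. It also follows that $\nu(RU)\leq\|R\|\,\nu(U)$ for every operator $R$ on a subspace containing the range of $U$. If $U$ is represented by $\xi$, then $\nu(U)=\|\xi(\cdot)\|$. We identify $b\in E$ with the operator $w\mapsto(\int w\,d\mu)\,b$, so that $\nu(b)=\|b\|$.

\section{A Pointwise Inequality of James--Simons Type}\label{sec:simons}

In this section and the next, $E$ is separable and fails the RNP. Take a subspace as in Proposition~\ref{prop:fdd} and delete the first nonzero summand of its decomposition. This leaves a closed subspace $X\neq E$ that still fails the RNP and has a finite-dimensional decomposition. Let $P_n$ be the partial sum projections on $X$, and put
$$
Q_n=I-P_n,\qquad M=\sup_n\|Q_n\|\in[1,\infty),\qquad\cQ_n=\conv\{Q_j\mid j\geq n\}.
$$
Closures of sets of operators refer to the operator norm. All members of $\cl\cQ_1$ have norm at most $M$. Since $Q_nx\to0$ and $Q_nQ_l=Q_{\max\{n,l\}}$, we have
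\begin{gather}
\lim_{n\to\infty}\ \sup_{G\in\cl\cQ_n}\|Gx\|=0\qquad\text{for all }x\in X,\label{eq:null}\\
GG'=G'G=G'\qquad\text{for all }G\in\conv\{Q_1,\dots,Q_n\},\ G'\in\cl\cQ_n.\label{eq:absorb}
\end{gather}
By \eqref{eq:null}, the tails of a vector tend to zero. The failure of the RNP gives an operator whose tails stay large in the sense of $\nu$.

\begin{lemma}\label{lem:T}
There are a set $\Omega\subseteq[0,1]$ of positive Lebesgue measure, with normalized Lebesgue measure $\mu$, and an operator $T:L_1(\mu)\to X$ such that $\nu(GT)\geq1$ for all $G\in\cl\cQ_1$.
\end{lemma}

\begin{proof}
Let $T_0:L_1[0,1]\to X$ be nonrepresentable. The finite rank operators $P_nT_0$ are represented by uniformly bounded functions $\xi_n$, and
$$
\|\xi_n(\cdot)-\xi_l(\cdot)\|=\nu(Q_lT_0-Q_nT_0)\leq\nu(Q_lT_0)+\nu(Q_nT_0).
$$
Put $\rho=\limsup_n\nu(Q_nT_0)$. If $\rho=0$, then $(\xi_n)$ converges almost everywhere, and its limit represents $T_0$ by dominated convergence. Hence $\rho\neq0$. After multiplying $T_0$ by a constant, we may assume that $\Omega=\{\rho\geq M\}$ has measure $|\Omega|>0$.

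Let $G\in\cQ_1$. For large $n$ we have $Q_nG=Q_n$, and so $\nu(Q_nT_0)\leq M\nu(GT_0)$. Thus $\nu(GT_0)\geq1$ on $\Omega$. By continuity, this extends to $G\in\cl\cQ_1$. Put $Tw=|\Omega|^{-1}T_0(w1_\Omega)$. Then $\nu(GT)$ is the restriction of $\nu(GT_0)$ to $\Omega$.
\end{proof}

We fix $\Omega$, $\mu$ and $T$. Call a set $\cC\subseteq\cQ_1$ \emph{large} if it is convex and meets every $\cQ_n$. In that case each $\cC\cap\cQ_n$ is large too. Given an operator $U:L_1(\mu)\to E$ and $t,\eta>0$, call $\cC$ \emph{$\eta$-stable for $(U,t)$} if
$$
\int\big|\nu(U+tGT)-\nu(U+tG'T)\big|\,d\mu\leq\eta\qquad\text{for all }G,G'\in\cl\cC.
$$
Stability passes to subsets.

\begin{lemma}\label{lem:stable}
For all $U$, $t$ and $\eta$, every large set $\cC$ has a large subset that is $\eta$-stable for $(U,t)$.
\end{lemma}

\begin{proof}
The function $\Phi(G)=\int\nu(U+tGT)^2\,d\mu$ is convex and bounded on $\cQ_1$. The numbers $s_n=\inf\{\Phi(G)\mid G\in\cC\cap\cQ_n\}$ increase to a finite limit $s$. Put $\delta=\eta^2/8$ and choose $n$ with $s_n>s-\delta$. Then
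$$
\cC'=\{G\in\cC\cap\cQ_n\mid\Phi(G)<s+\delta\}
$$
is large. Let $G,G'\in\cC'$, and write $u=\nu(U+tGT)$ and $u'=\nu(U+tG'T)$. The convexity of $\nu$ gives $\|\frac12(u+u')\|_2^2\geq\Phi(\frac12(G+G'))>s-\delta$. By the parallelogram law,
$$
\|u-u'\|_1^2\leq\|u-u'\|_2^2\leq4(s+\delta)-4(s-\delta)=\eta^2.
$$
The estimate extends to $\cl\cC'$ by continuity.
\end{proof}

We now modify $T$ so that removing a small multiple of a remote tail lowers $\nu$ at a fixed linear rate. It is essential that this happens on one set $\Omega_0$ for all the tails at once. Put $\lambda_k=2^{1-k}$ for $k\geq1$.

\begin{proposition}\label{prop:key}
Let $(b_m)_{m\geq1}$ be a sequence in $\frac18\BB$. There are a set $\Omega_0\subseteq\Omega$ of positive measure and operators $J\in\cl\cQ_1$, $R_m\in\cQ_m$ and $H_k\in\cl\cQ_k$ such that, with
$$
T_m=b_m+JR_mT,
$$
the following hold for all $m,k\geq1$:
\begin{itemize}
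\item[$1^\circ$] $JR_m\in\cl\cQ_m$.
\item[$2^\circ$] $\|H_k-H_kJ\|\leq\lambda_k(M+M^2)$.
\item[$3^\circ$] $\nu(T_m-\lambda_kH_kR_mT)\leq\nu(T_m)-\frac12\lambda_k$ on $\Omega_0$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1: choice of the operators.} Put $\eta_n=8^{-n-1}$. We choose large sets
$$
\cQ_1=\cD_0\supseteq\cC_1\supseteq\cD_1\supseteq\cC_2\supseteq\cD_2\supseteq\cdots
$$
and operators $R_n\in\cC_n$ and $G_n\in\cD_n$ by recursion. As soon as their ingredients have been chosen, we write
$$
J_k=\sum_{i=1}^{k-1}2^{-i}G_i\quad(J_1=0),\qquad U_{m,k}=b_m+J_kR_mT.
$$
Stage $n$ consists of two choices, made possible by finitely many applications of Lemma~\ref{lem:stable}.
\begin{itemize}
\item[(a)] Take a large $\cC_n\subseteq\cD_{n-1}\cap\cQ_p$ that is $\eta_n$-stable for $(b_n,1)$, and pick $R_n\in\cC_n$.
\item[(b)] Take a large $\cD_n\subseteq\cC_n\cap\cQ_p$ that is $\eta_n$-stable for each of the pairs $(U_{m,n},\lambda_n)$ with $m\leq n$, and pick $G_n\in\cD_n$.
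\end{itemize}
Each time, $p\geq n$ is taken so large that all operators picked earlier lie in $\conv\{Q_1,\dots,Q_p\}$. By \eqref{eq:absorb},
\begin{equation}\label{eq:later}
\text{the product of an earlier and a later term of }R_1,G_1,R_2,G_2,\dots\text{ is the later term,}
\end{equation}
in either order. Define
$$
J=\sum_{i\geq1}2^{-i}G_i,\qquad H_k=\lambda_k^{-1}\sum_{i\geq k}2^{-i}G_i\in\cl\cD_k\subseteq\cl\cQ_k.
$$
Then $J=J_k+\lambda_kH_k$, and \eqref{eq:later} gives
\begin{equation}\label{eq:JR}
JR_m=(1-\lambda_m)R_m+\lambda_mH_m\in\cl\cC_m,\qquad H_kJ=(1-\lambda_k)H_k+\lambda_kH_k^2.
\end{equation}
This proves $1^\circ$ and $2^\circ$. Note also that $T_m-\lambda_kH_kR_mT=U_{m,k}$.

\emph{Step 2: choice of $\Omega_0$.} For all $m,k\geq1$, put
$$
V_{m,k}=U_{m,k}+\lambda_kG_kR_mT,\qquad r_{m,k}=|\nu(V_{m,k})-\nu(T_m)|.
$$
We claim that $\int r_{m,k}\,d\mu\leq\eta_{\max\{m,k\}}$. If $k<m$, then \eqref{eq:later} gives $V_{m,k}=b_m+R_mT$. Since $T_m=b_m+JR_mT$ and $R_m,JR_m\in\cl\cC_m$, the claim follows from (a). If $k\geq m$, then \eqref{eq:later} gives
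$$
V_{m,k}=U_{m,k}+\lambda_kG_kT,\qquad T_m=U_{m,k}+\lambda_kH_kT.
$$
Since $G_k,H_k\in\cl\cD_k$, the claim follows from (b).

Consequently, the function $r=\sum_{m,k}\lambda_k^{-1}r_{m,k}$ satisfies
$$
\int r\,d\mu\leq\sum_{n\geq1}(2n-1)\,2^{n-1}\,8^{-n-1}\leq\frac1{16}.
$$
Hence $\Omega_0=\{r\leq\frac14\}$ has measure at least $\frac34$.

\emph{Step 3: the inequality.} Put $\gamma_{m,k}=\lambda_k^{-1}\big(\nu(T_m)-\nu(U_{m,k})\big)$. Since $U_{m,1}=b_m$, Lemma~\ref{lem:T} and $1^\circ$ yield
$$
\gamma_{m,1}\geq\nu(JR_mT)-2\|b_m\|\geq\tfrac34.
$$
From $U_{m,k+1}=\frac12(U_{m,k}+V_{m,k})$ we get
$$
\nu(T_m)-\nu(U_{m,k+1})\geq\tfrac12\big(\nu(T_m)-\nu(U_{m,k})-r_{m,k}\big).
$$
Division by $\lambda_{k+1}=\lambda_k/2$ gives $\gamma_{m,k+1}\geq\gamma_{m,k}-\lambda_k^{-1}r_{m,k}$. Therefore $\gamma_{m,k}\geq\frac34-r\geq\frac12$ on $\Omega_0$, which is $3^\circ$.
\end{proof}

\begin{remark}[related to the works \cite{Jam,Sim,BSV}]
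Choosing nearly minimal convex combinations one after another and summing them with geometric weights is the method of James \cite{Jam}. The recursion in Step~3 is the one behind Simons' inequality \cite{Sim}. Applied to the norm $\int\nu(\cdot)\,d\mu$, that method would give $3^\circ$ only after integration against $\mu$, whereas we must integrate against arbitrary densities. Lemma~\ref{lem:stable} supplies the pointwise control. Its proof is the Hilbert space argument familiar from Koml\'os type lemmas (see, e.g., \cite{BSV}).
\end{remark}

\section{Convex Sets whose Slices Approach the Unit Sphere}\label{sec:set}

\begin{theorem}\label{th:set}
Let $E$ be a separable real Banach space without the RNP. Then there is a nonempty, closed, convex set $D\subseteq E$ with the following properties:
\begin{itemize}
\item[$1^\circ$] $\|z\|<1$ for all $z\in D$.
\item[$2^\circ$] The supremum of the norm on every slice of $D$ equals $1$.
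\item[$3^\circ$] $0\notin D$, and the closed, convex, well-based cone $\R_+\cdot D$ is solid.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\varepsilon=1/(12M)$. Since $X\neq E$, there is $f\in E^*$ of norm one that vanishes on $X$. Choose $e\in E$ with $\|e\|=3\varepsilon/4$ and $f(e)\geq\varepsilon/2$. Let $(b_m)$ run through a countable dense subset of $e+\frac\varepsilon4\BB$, taking each value infinitely often. Then
$$
\|b_m\|\leq\varepsilon<\tfrac18\qquad\text{and}\qquad f(b_m)\geq\varepsilon/4.
$$
Apply Proposition~\ref{prop:key}. By its assertion $1^\circ$ and Lemma~\ref{lem:T},
\begin{equation}\label{eq:L}
\tfrac12\leq\nu(T_m)\leq L:=1+M\|T\|.
\end{equation}
Let $W$ be the set of sequences $\bw=(w_m)$ of nonnegative functions in $L_1(\mu)$ that vanish outside $\Omega_0$, with only finitely many $w_m\neq0$. For $\bw\in W$, put
$$
Z(\bw)=\sum_mT_mw_m,\qquad N(\bw)=\sum_m\int\nu(T_m)\,w_m\,d\mu,\qquad|\bw|=\sum_m\int w_m\,d\mu.
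$$
These maps are additive and positively homogeneous. Hence
$$
D=\cl\{Z(\bw)\mid\bw\in W,\ N(\bw)=1\}
$$
is nonempty, closed and convex.

\medskip\noindent
$1^\circ$ Let $z=\lim_jZ(\bw^j)$ with $N(\bw^j)=1$. By \eqref{eq:L}, the numbers $t_j=|\bw^j|$ lie in $[1/L,2]$, so we may assume $t_j\to t>0$. Put $v^j_m=w^j_m/t_j$ and
$$
c_j=\sum_m\Big(\int v_m^j\,d\mu\Big)b_m,\qquad x_j=\sum_mR_mTv^j_m,\qquad z_j=c_j+Jx_j.
$$
Then $\|c_j\|\leq\varepsilon$, $\|x_j\|\leq M\|T\|$ and $z_j=Z(\bw^j)/t_j\to z/t$. By \eqref{eq:nu} and Proposition~\ref{prop:key} ($3^\circ$),
$$
\|z_j-\lambda_kH_kx_j\|\leq\sum_m\int\nu(T_m-\lambda_kH_kR_mT)\,v^j_m\,d\mu\leq\frac1{t_j}-\frac{\lambda_k}2.
$$
Thus, for all $j$ and $k$,
\begin{equation}\label{eq:gap}
\|z_j\|\leq\frac1{t_j}-\lambda_k\Big(\frac12-\|H_kx_j\|\Big).
\end{equation}
Choose $l$ with $\|z_j-z_l\|\leq\varepsilon$ for all $j\geq l$. For these $j$ we have $\|Jx_j-Jx_l\|\leq3\varepsilon$, and Proposition~\ref{prop:key} ($2^\circ$) gives
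$$
\|H_kx_j\|\leq\|H_kJx_l\|+3M\varepsilon+\lambda_k(M+M^2)M\|T\|.
$$
The right-hand side does not depend on $j$. By \eqref{eq:null}, it tends to $3M\varepsilon=\frac14$ as $k\to\infty$. Fix $k$ for which it is at most $\frac38$. Letting $j\to\infty$ in \eqref{eq:gap}, we obtain $\|z\|\leq1-t\lambda_k/8<1$.

\medskip\noindent
$2^\circ$ Consider a slice $\{x\in D\mid x^*(x)>\beta\}$ and $\delta\in(0,1)$. As the slice is relatively open, some $\bw\in W$ satisfies $x^*(Z(\bw))>\beta N(\bw)$. Hence, for some $m$, we have $T_m^*x^*>\beta\nu(T_m)$ on a subset of $\Omega_0$ of positive measure. By the definition of $\nu$, this subset contains a set $F$ of positive measure on which $T_m^*y_i^*>(1-\delta)\nu(T_m)$ for one fixed $i$. The point
$$
u=\Big(\int_F\nu(T_m)\,d\mu\Big)^{-1}T_m1_F\in D
$$
then satisfies $x^*(u)>\beta$ and $\|u\|\geq y_i^*(u)>1-\delta$.

\medskip\noindent
$3^\circ$ Since $f$ vanishes on $X$, we have $f(Z(\bw))\geq\frac\varepsilon4|\bw|\geq\frac\varepsilon{4L}N(\bw)$. So $0\notin D$, and $\R_+\cdot D$ is closed, convex and well-based. For $w=1_{\Omega_0}/\mu(\Omega_0)$, this cone contains the points $T_mw=b_m+JR_mTw$. By \eqref{eq:null}, $JR_mTw\to0$. Hence the cone contains every cluster point of $(b_m)$, that is, the whole ball $e+\frac\varepsilon4\BB$.
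\end{proof}

To treat $K^{aw\#}$ as well, we extract a subcone whose norm-base has no further weak limit points.

\begin{proposition}\label{prop:weak}
Let $E$ be a separable real Banach space without the RNP. Then there is a nontrivial, closed cone $K\subseteq E$ such that $0\notin\cl S_K$, the norm-base $B_K$ is weakly closed, and $K^{aw\#}_\PP=K^{a+}_\PP$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof and put $h=\nu(T_1)\geq\frac12$. By Egorov's theorem, there are a set $\Omega_1\subseteq\Omega_0$ of positive measure and integers $n_j$ such that
$$
\max_{i\leq n_j}T_1^*y_i^*>(1-1/j)\,h\quad\text{on }\Omega_1\qquad\text{for all }j\geq1.
$$
Choose successively finer finite partitions $\pi_j$ of $\Omega_1$ (up to null sets) into sets of positive measure with two properties. Each $F\in\pi_j$ lies in a dyadic interval of length $2^{-j}$, and for each $F\in\pi_j$ there is one $i\leq n_j$ with $T_1^*y_i^*>(1-1/j)h$ on $F$. Put
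$$
u_F=\Big(\int_Fh\,d\mu\Big)^{-1}T_11_F\in D,\qquad
\Gamma_j=\Big\{\frac{u_F}{\|u_F\|}\ \Big|\ F\in\bigcup_{l\geq j}\pi_l\Big\},\qquad K=\R_+\cdot\Gamma_1.
$$
Then $B_K=\Gamma_1$. Since $K\subseteq\R_+\cdot D$, the cone $K$ is nontrivial and $0\notin\cl S_K$.

For $F\in\pi_l$ with $l\geq j$, we have $1>\|u_F\|\geq\max_{i\leq n_j}y_i^*(u_F)\geq1-1/j$. Therefore $\Gamma_j$ lies in the weakly closed set
$$
\Big\{x\ \Big|\ \max_{i\leq n_j}y_i^*(x)\geq1-1/j,\ \ \dist(x,D)\leq1/j\Big\}.
$$
Suppose that $x\in(\cl_w\Gamma_1)\setminus\Gamma_1$. As $\Gamma_1\setminus\Gamma_j$ is finite, $x\in\cl_w\Gamma_j$ for every $j$. This gives $\|x\|\geq1$ and $x\in D$, contrary to Theorem~\ref{th:set} ($1^\circ$). Hence $B_K$ is weakly closed. In particular, $K$ is closed and $K^{aw\#}=K^{a\#}$.

Now let $(x^*,\alpha)\in K^{a+}_\PP$. The inequality $x^*(T_1w)\geq\alpha\|T_1w\|$ holds for all $w=1_F$ with $F\in\bigcup_j\pi_j$, and so for their nonnegative linear combinations. By density, it holds for all nonnegative $w\in L_1(\mu)$ vanishing outside $\Omega_1$. Hence $T_1^*x^*\geq\alpha T_1^*y_i^*$ on $\Omega_1$ for every $i$, that is, $T_1^*x^*\geq\alpha h$ on $\Omega_1$. It follows that $x^*(u_F)\geq\alpha>\alpha\|u_F\|$ for all $F$. Thus $(x^*,\alpha)\in K^{a\#}=K^{aw\#}$.
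\end{proof}

\section{Support Theorems for Cones in Real Banach Spaces}\label{sec:main}

We can now answer the question from the Introduction.

\begin{theorem}\label{th:main}
For a real Banach space $E$, the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $E$ has the RNP.
\item[$2^\circ$] For every nontrivial, closed cone $K\subseteq E$ with $0\notin\cl S_K$, all $x^*$ in a dense $G_\delta$ subset of $\inte K^+$ attain their infimum on $B_K$.
\item[$3^\circ$] Every closed, convex, well-based cone $K\subseteq E$ has a supporting Bishop--Phelps cone, that is, $K^{a\#}_\PP\neq K^{a+}_\PP$.
\item[$4^\circ$] Every nontrivial, closed cone $K\subseteq E$ with $0\notin\cl S_K$ satisfies $K^{aw\#}_\PP\neq K^{a+}_\PP$.
\end{itemize}
If $E$ is separable, one may add:
\begin{itemize}
\item[$5^\circ$] Every solid, closed, convex, well-based cone $K\subseteq E$ has a supporting Bishop--Phelps cone.
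\end{itemize}
\end{theorem}

\begin{proof}
Assume $1^\circ$, and apply Proposition~\ref{prop:stegall} to $\cl S_K$ with $g=0$. For all $x^*$ in a dense $G_\delta$ subset of $E^*$, every minimizing sequence of $x^*$ on $\cl S_K$ converges. Such a sequence can be taken in the closed set $B_K$, which proves $2^\circ$.

Assume $2^\circ$. If $x^*\in\inte K^+$ attains its infimum on $B_K$, then $(x^*,\alpha_K(x^*))\in K^{a+}_\PP\setminus K^{a\#}_\PP$. In view of \eqref{eq:chain}, this gives $3^\circ$, $4^\circ$ and $5^\circ$.

Next, let $E$ be separable without the RNP. Then $4^\circ$ fails by Proposition~\ref{prop:weak}. Take $D$ from Theorem~\ref{th:set}, put $K=\R_+\cdot D$, and let $(x^*,\alpha)\in K^{a+}_\PP$. For $\beta<\alpha$, the norm is at most $\beta/\alpha<1$ on the set $\{x\in D\mid x^*(x)<\beta\}$. By Theorem~\ref{th:set} ($2^\circ$), this set is empty. Hence
$$
x^*(z)\geq\alpha>\alpha\|z\|\qquad\text{for all }z\in D,
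$$
so $(x^*,\alpha)\in K^{a\#}$. Thus $3^\circ$ and $5^\circ$ fail.

Finally, an arbitrary $E$ without the RNP has a separable closed subspace $Y$ without the RNP, by Proposition~\ref{prop:fdd}. For a cone $K\subseteq Y$, the weak closures of $B_K$ in $Y$ and in $E$ agree. Membership of $(x^*,\alpha)$ in $K^{a+}$, $K^{a\#}$ or $K^{aw\#}$ therefore depends only on $\alpha$ and $x^*|_Y$. So the cones constructed in $Y$ violate $3^\circ$ and $4^\circ$ in $E$.
\end{proof}

In cone separation and conic scalarization one works with the functions $\varphi_{x^*,\alpha}=x^*+\alpha\|\cdot\|$. A function $\varphi$ is \emph{$K$-increasing} if $\varphi(y-k)\leq\varphi(y)$ for all $y\in E$ and $k\in K$. It is \emph{strongly $K$-increasing} if the inequality is strict whenever $k\neq0$.

\begin{corollary}\label{cor:scal}
A real Banach space $E$ fails the RNP if and only if it contains a closed, convex, well-based cone $K$ such that every $K$-increasing function $\varphi_{x^*,\alpha}$ with $\alpha>0$ is strongly $K$-increasing. For such a cone, every Bishop--Phelps cone $C\supseteq K$ satisfies $K\setminus\{0\}\subseteq\inte C$. Thus $C$ strictly separates $K$, in the sense of \cite{GKT}, from every cone $A$ with $A\cap C=\{0\}$.
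\end{corollary}

\begin{proof}
We have $\varphi_{x^*,\alpha}(y-k)-\varphi_{x^*,\alpha}(y)\leq\alpha\|k\|-x^*(k)$, with equality for $y=0$. So $\varphi_{x^*,\alpha}$ is $K$-increasing exactly when $(x^*,\alpha)\in K^{a+}$, and strongly so exactly when $(x^*,\alpha)\in K^{a\#}$ (compare \cite{Kas}). The equivalence now follows from Theorem~\ref{th:main}. If $K\subseteq C(y^*)$, then $(y^*,1)\in K^{a+}_\PP=K^{a\#}_\PP$. Hence $K\setminus\{0\}$ lies in the open set $\{x\mid y^*(x)>\|x\|\}\subseteq C(y^*)$.
\end{proof}

The construction also gives a converse of Proposition~\ref{prop:stegall} in which the function $g$ is prescribed.

\begin{corollary}\label{cor:stegall}
For a real Banach space $E$, the following are equivalent:
\begin{itemize}
\item[$1^\circ$] $E$ fails the RNP.
\item[$2^\circ$] The open unit ball contains a nonempty, closed, convex set on every slice of which the norm has supremum $1$.
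\item[$3^\circ$] There is a nonempty, closed, bounded, convex set $D$ such that $\|\cdot\|+\psi$ has no maximum on $D$ for any lower semicontinuous, convex $\psi:D\to\R$.
\item[$4^\circ$] There is a nonempty, closed, bounded, convex set $D$ such that $\|\cdot\|+x^*$ has no maximum on $D$ for any $x^*\in E^*$.
\end{itemize}
\end{corollary}

\begin{proof}
For $1^\circ\Rightarrow2^\circ$, apply Theorem~\ref{th:set} in a separable subspace without the RNP. The implication $3^\circ\Rightarrow4^\circ$ is trivial, and $4^\circ\Rightarrow1^\circ$ follows from Proposition~\ref{prop:stegall}.

For $2^\circ\Rightarrow3^\circ$, let $D$ be the set in $2^\circ$. Take $z\in D$ and put $\delta=(1-\|z\|)/2$. The closed, convex (possibly empty) set $\{x\in D\mid\psi(x)\leq\psi(z)-\delta\}$ does not contain $z$, so some slice of $D$ misses it. Choose $x$ in this slice with $\|x\|>1-\delta$. Then $\|x\|+\psi(x)>1-2\delta+\psi(z)=\|z\|+\psi(z)$.
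\end{proof}

To complete the description of \eqref{eq:chain}, we record converses of \cite[Th.~3.2]{GKT}. Unlike Theorem~\ref{th:main}, they are short consequences of known ideas: Proposition~\ref{prop:james} and a variant of the construction in \cite{MR}.

\begin{proposition}\label{prop:lower}
Let $E$ be a real Banach space.
\begin{itemize}
\item[$1^\circ$] A nontrivial cone $K$ with $0\notin\cl S_K$ satisfies $\cor K^{a+}=K^{aw\#}_\PP$ if and only if $\cl_wB_K$ is weakly compact.
\item[$2^\circ$] All closed, convex, well-based cones $K$ satisfy $\cor K^{a+}=K^{aw\#}_\PP$ if and only if $E$ is reflexive.
\item[$3^\circ$] All closed, convex, well-based cones $K$ satisfy $\cor K^{a+}=K^{a\#}_\PP$ if and only if $\dim E<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
The ``if'' parts follow from \cite[Th.~3.2]{GKT}. We prove the converses.

\medskip\noindent
$1^\circ$ Put $\Gamma=\cl_wB_K$ and choose $f\in E^*$ with $f\geq1$ on $\Gamma$. For $y^*\in E^*$, let
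$$
s=\sup_{x\in\Gamma}\frac{1+y^*(x)}{f(x)},\qquad x^*=sf-y^*.
$$
Since $1\leq f\leq\|f\|$ on $\Gamma$, we have $\inf_\Gamma x^*=1$. By \eqref{eq:core}, $(x^*,1)\notin\cor K^{a+}=K^{aw\#}_\PP$. So $x^*(x_0)=1$ for some $x_0\in\Gamma$, and the supremum $s$ is attained at $x_0$. Define
$$
g(d)=\inf\{-1/f(x)\mid x\in\Gamma,\ x/f(x)=d\},\qquad\inf\emptyset=+\infty.
$$
The function $g$ is proper and does not depend on $y^*$, and $g-y^*$ attains its minimum $-s$ at $x_0/f(x_0)$. By Proposition~\ref{prop:james}, the set $\{g\leq0\}$ is relatively weakly compact. As $\Gamma\subseteq[1,\|f\|]\cdot\{g\leq0\}$, the weakly closed set $\Gamma$ is weakly compact.

\medskip\noindent
$2^\circ$ Apply $1^\circ$ to $K=\R_+\cdot(e+\BB)$ with $\|e\|=2$. Since $e+\BB\subseteq[1,3]\cdot B_K$, the ball $\BB$ is weakly compact.

\medskip\noindent
$3^\circ$ Let $\dim E=\infty$. Choose $e\in E$ and $f\in E^*$ with $\|e\|<\frac12$ and $f(e)=1$. Take a basic sequence $(u_n)$ in $\ker f$, scaled so that $\|e+u_n\|=1-\frac1{4n}$, and let $D=\cl\conv\{e+u_n\mid n\geq1\}$. The coefficient functionals are continuous. So each point of $D$ has the form
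$$
\Big(1-\sum_nt_n\Big)e+\sum_nt_n(e+u_n),\qquad t_n\geq0,\quad\sum_nt_n\leq1,
$$
and therefore has norm less than one. Moreover, $f=1$ on $D$ and $\sup_D\|\cdot\|=1$. For $K=\R_+\cdot D$, this means $(f,1)\in K^{a\#}_\PP$ and $\alpha_K(f)=1$. By \eqref{eq:core}, $(f,1)\notin\cor K^{a+}$.
\end{proof}

\begin{remark}[related to the work \cite{GKT}]
In \cite[Ex.~5.1]{GKT}, the difference between $K^{a\#}$ and $K^{aw\#}$ is exhibited by a pair with $\alpha=0$ and a cone that is not well-based. Proposition~\ref{prop:lower} shows that in every infinite-dimensional reflexive space it also occurs with $\alpha>0$, for a closed, convex, well-based cone. By Theorem~\ref{th:main}, for any such cone in a space with the RNP, the functionals $x^*\in\inte K^+$ with $(x^*,\alpha_K(x^*))\in K^{a\#}$ form a meagre set. In every other Banach space, they can fill all of $\inte K^+$.
\end{remark}

\section{Conclusions}\label{sec:conc}

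For closed, convex, well-based cones, the chain \eqref{eq:chain} detects three isomorphic properties of a Banach space, whichever equivalent norm is used to define it:
\begin{itemize}
\item[$\bullet$] $K^{a\#}_\PP$ always equals the smallest set if and only if $E$ has finite dimension (Proposition~\ref{prop:lower}).
\item[$\bullet$] $K^{aw\#}_\PP$ always equals the smallest set if and only if $E$ is reflexive (Proposition~\ref{prop:lower}).
\item[$\bullet$] $K^{a\#}_\PP$ never equals the largest set if and only if $E$ has the RNP (Theorem~\ref{th:main}).
\end{itemize}
Two refinements remain open. First, we obtain a solid cone only in separable spaces, because Proposition~\ref{prop:key} handles countably many vectors $b_m$. We do not know whether assertion $5^\circ$ of Theorem~\ref{th:main} implies the RNP in general. Second, the cone in Proposition~\ref{prop:weak} is not convex. We do not know whether assertion $4^\circ$ still implies the RNP when it is required only for convex cones.

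\end{document}
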